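# The Minimax Optimistic Rate for Smooth Losses Has One Logarithm

Claude

*Autonomous unpublished manuscript*

Consider a nonnegative loss $\phi(t,y)$ whose derivative in $t\in\mathbb R$ is $\gamma$-Lipschitz. Convexity is not assumed. A learner receives $n\ge16$ i.i.d. examples $(x_i,y_i)$ and returns a predictor $\widehat h$, possibly at random. Its risk $\ell(\widehat h)=\mathrm E_{x,y}\,\phi(\widehat h(x),y)$ is compared with $\ell_*=\inf_{h\in\mathcal H}\ell(h)$. We take the class $\mathcal H$ to be countable, to avoid questions of measurability, and measure it by its Rademacher complexity
$$
R_n=\sup_{x_1,\dots,x_n}\mathrm E\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\epsilon_ih(x_i)\Big|\in(0,\infty),
$$
where the $\epsilon_i$ are independent uniform signs.

Srebro, Sridharan and Tewari (2010) proved that, for bounded losses and apart from a confidence term, empirical risk minimization has excess risk of order
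$$
\sqrt{\kappa\gamma\ell_*}\,R_n+\kappa\gamma R_n^2 \tag{1}
$$
with $\kappa=\log^3n$. Two important special cases need no logarithm. For convex losses on a Euclidean ball, the same authors obtain $\kappa=O(1)$ by stochastic gradient descent, and Jin (2013) studies that guarantee with high probability and without knowledge of $\ell_*$. For binary classification, Mathiasen, Qian and Zhivotovskiy (2026) obtain the analogous logarithm-free rate for every VC class.

This leaves two questions. How small can $\kappa$ be made for all classes and all smooth losses, if any learner is allowed? Can it be made constant, as the special cases suggest? We show that the optimal factor is $(\log n)^{1+o(1)}$.

**Theorem 1.** *Let $\kappa_n=\log n\,(\log\log n)^4$. There is an absolute constant $C$ such that the following holds for every class and loss as above.*

*(a) Some learner satisfies, for every distribution,*
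$$\sqrt{\mathrm E\,\ell(\widehat h)}\le\sqrt{\ell_*}+C\sqrt{\gamma\kappa_n}\,R_n .$$

*(b) Suppose that $\phi(h(x),y)\le b$ for all $h\in\mathcal H$ and all $x,y$. Some learner, given neither $\ell_*$ nor $\delta$, satisfies for every distribution, with probability at least $1-\delta$,*
$$
\ell(\widehat h)\le\ell_*+C\big(\sqrt{\ell_*\varepsilon}+\varepsilon\big),\qquad \varepsilon=\gamma\kappa_nR_n^2+\frac{b\log(2/\delta)}n .
$$

**Theorem 2.** *There are absolute constants $\gamma,C$ with the following property. For all large $n$ and all $\eta\in[n^{-1/30},1]$, there are a $\gamma$-smooth loss with values in $[0,(\log n)^{-10}]$ and a finite class with*
$$
R_n^2\le \frac Cn\cdot\frac{\log\log n+\log(1/\eta)}{\log n},
$$
*such that for every learner some distribution satisfies*
$$
\ell_*\le\frac{2(1-\eta)}{\eta^2n},\qquad \mathrm E\,\ell(\widehat h)-\ell_*\ge\frac1{2\eta n}.
$$

At $\eta=1$ we have $\ell_*=0$, so the second term of (1) requires $\kappa=\Omega(\log n/\log\log n)$. The first term requires this too, even if the second is granted a factor $(\log n)^A$ for a fixed $A$. To see this, take $\eta=(\log n)^{-A}$.

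The two theorems leave a gap that is a power of $\log\log n$. They also do not exclude a smaller factor when $\ell_*$ exceeds $\gamma R_n^2$ by much more than a power of $\log n$. Our learner may return a predictor outside $\mathcal H$ and is not computationally efficient. The loss in Theorem 2 is not convex.

We begin with the upper bound. Throughout, $\lambda=\log n$, the symbol $\lesssim$ hides absolute constants, $|\cdot|$ is the Euclidean norm, and $\mu(g)=\int g\,d\mu$. A nonnegative smooth loss satisfies $(\phi')^2\le2\gamma\phi$. After multiplying the loss by $2/\gamma$, we may therefore assume that $\sqrt\phi$ is $1$-Lipschitz. Put
$$
\tau=3\sqrt n\,R_n,\qquad \Lambda=\tau\sqrt\lambda\,(\log\lambda)^2,\qquad \Delta_k=2^{3-k}\tau .
$$
Let $K\lesssim\lambda$ be the first index with $\Delta_K\le\tau/\sqrt n$.

The learner starts from the predictions of empirical minimizers on random subsamples, as in bagging (Breiman, 1996; Larsen, 2023). Averaging these predictions can be harmful under a nonconvex loss. Instead we sample one of them, after reducing the weight of values that are rare relative to their surroundings.

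For $0\le k\le K$, the *cells of scale $k$* are the intervals $[j\Delta_k/8,(j+1)\Delta_k/8)$, $j\in\mathbb Z$. For such a cell $I$, let $I^+$ consist of the points within distance $2\lambda\Delta_k$ of $I$. Set
$$\zeta=[2\lambda^4(K+1)(32\lambda+3)]^{-1}\gtrsim\lambda^{-6}.$$
Given a training sample and a point $x$, we define a distribution $\nu$ of predictions as follows.

1. Form a subsample $T$ by keeping each example independently with probability $1/2$. Let $h_T$ be the first member of $\mathcal H$ whose total loss on $T$ is within $\tau^2$ of the infimum. Let $\mu$ be the law of $h_T(x)$.
2. Start with $A=\operatorname{supp}\mu$. While some cell satisfies $0<\mu(A\cap I)<\zeta\mu(I^+)$, delete from $A$ the first such cell in a fixed order. Call the final set $A$ the *core*.
3. Let $M'$ be the infimum over $\mathcal H$ of the total training loss, and put $\theta=\min\{1,\tau\lambda^4/\sqrt{M'}\}$. Multiply $\mu$ by $1-\theta$ outside the core, and normalize to obtain $\nu$.

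Each cell is deleted at most once, and each point belongs to at most $32\lambda+3$ sets $I^+$ of each scale. Hence
$$
\mu(A^c)\le\tfrac12\lambda^{-4},\qquad \mu(I^+)\lesssim\lambda^6\mu(A\cap I)\quad\text{for every cell } I \text{ meeting }A. \tag{2}
$$
The construction does not depend on the order of the examples. Its main property is a deterministic leave-one-out bound.

**Proposition 3.** *Fix $m\le n$ examples. Put $\phi_i=\phi(\cdot,y_i)$ and $M=\inf_{h\in\mathcal H}\sum_i\phi_i(h(x_i))$. Let $\nu_i$ be the prediction at $x_i$ computed from the other $m-1$ examples. Then*
$$
\sum_i\nu_i(\phi_i)\le\big(\sqrt M+C\Lambda\big)^2 .
$$

We use three standard facts about $Z=\sup_{v\in V}|\langle\epsilon,v\rangle|$, for bounded $V\subset\mathbb R^m$ (Ledoux and Talagrand, 1991, Chapter 4).

- *Contraction.* Multiplying coordinates by numbers in $[-1,1]$ does not increase $\mathrm EZ$. Applying coordinatewise $1$-Lipschitz maps that vanish at zero at most doubles it.
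- *Kahane's inequality.* $\|Z\|_4\lesssim\mathrm EZ$.
- *Concentration.* $Z-\mathrm EZ$ is sub-Gaussian with parameter $O(\sup_{v\in V}|v|)$.

For $U\subset\mathbb R^m$, define
$$
w(U)=\sup_{|a|\le1}\mathrm E\sup_{u\in U}\Big|\sum_i\epsilon_ia_iu_i\Big|.
$$
The set $F=\{(h(x_i))_{i\le m}:h\in\mathcal H\}$ satisfies $w(F)\le\tau$. Indeed, the coordinates with $na_i^2<1$ contribute at most $\sqrt nR_n$ by contraction. Repeat every other point $\lfloor na_i^2\rfloor$ times, which uses at most $n$ points. By Khintchine's inequality, the sum of the signs attached to $x_i$ has expected absolute value at least $\sqrt n|a_i|/2$. Jensen's inequality and contraction then bound the contribution of these coordinates by $2\sqrt nR_n$.

In particular, $F\subset[-\tau,\tau]^m$. Moreover, if the maps $g_i$ are $O(1)$-Lipschitz and $|g_i(0)|\lesssim\tau$, the coordinatewise image of $F$ has $w\lesssim\tau$.

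To construct nets we need the following result. A set $U$ *shatters* a set of coordinates with gap $t$ if, for some levels $c_i$, every choice between $u_i\le c_i$ and $u_i\ge c_i+t$ on those coordinates is realized in $U$.

**Theorem 4** (Rudelson and Vershynin, 2006, Theorem 4.4). *Let $U\subset[-1,1]^m$ and $0<t<1/2$. A subset of $U$ that is $t$-separated in the supremum norm has log-cardinality at most*
$$Cv\log\frac{m}{vt}\,\log^{1/2}\frac{2m}v,$$
*where $v$ is the largest number of coordinates that $U$ shatters with gap $ct$. Here $c,C$ are absolute constants, and the bound is read as zero if $v=0$.*

**Lemma 5.** *Let $U\subset[-\Delta,\Delta]^m$, with $m\le n$ and $w(U)+\Delta\lesssim\tau$. Let $0<s\le\Delta$.*

*(a) $U$ has an $s$-net in the supremum norm of log-cardinality $O((\tau/s)^2\lambda^2)$.*

*(b) If $0<\alpha\le\min\{1/2,s/\Delta\}$, some subset of $U$ of log-cardinality $O((\tau/s)^2\log^2(1/\alpha))$ approximates every $u\in U$ within $s$ on all but $\alpha m$ coordinates.*

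*Proof.* Shattering $v$ coordinates with gap $t$ forces $w(U)\ge t\sqrt v/2$. Put $V=(\tau/s)^2$. The function $v\mapsto v\log^2(e^2+a/v)$ is increasing for $a\geq0$. Thus, by Theorem 4, a subset of $U$ that is $s$-separated on $m'$ coordinates has log-cardinality
$$
\lesssim V\log^2\Big(e^2+\frac{m'\Delta}{Vs}\Big).
$$
This proves (a).

For (b) we use Dudley's (1978) extraction argument. Take a maximal subset in which every two elements differ by more than $s$ on more than $\alpha m$ coordinates, and let $H$ be its log-cardinality. With positive probability, $\lceil2H/\alpha\rceil$ random coordinates separate all pairs. Therefore $H/V\lesssim\log^2(e^2+H/(V\alpha^2))$, which gives $H/V\lesssim\log^2(1/\alpha)$. ∎

Part (a) of the next lemma is a crude estimate of the kind used by Srebro, Sridharan and Tewari. Part (b) replaces $\log n$ by $\log\log n$ when the supports of the vectors can be roughly located.

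**Lemma 6.** *Let $U$ be as in Lemma 5, with $|u|^2\le r$ for all $u\in U$. Put $Z=\sup_{u\in U}|\sum_i\epsilon_iu_i^2|$.*

*(a) $\mathrm EZ\lesssim\tau\lambda^2\sqrt r$.*

*(b) Suppose also that $U\subset[0,\Delta]^m$ is a union of $\exp(O(\tau^2/\Delta^2))$ pieces, each supported on a fixed set of $O(\lambda^6r/\Delta^2)$ coordinates. Then $\mathrm EZ\lesssim\tau(\log\lambda)^2\sqrt r$.*

*Proof.* Squares, products and inequalities of vectors are understood coordinatewise.

(a) By contraction we may assume that $u\ge0$. Put $s_j=2^{-j}\Delta$ and $u^{(0)}=0$. For $j\ge1$, obtain $u^{(j)}$ from an $s_j$-net approximation of $u$ by subtracting $s_j$ and taking positive parts. Then
$$
u-2s_j\le u^{(j)}\le u,\qquad 0\le u^2-(u^{(j)})^2\le4s_ju. \tag{3}
$$
The links $(u^{(j)})^2-(u^{(j-1)})^2$ have norm $O(s_j\sqrt r)$, and there are $\exp(O((\tau/s_j)^2\lambda^2))$ of them. Each level therefore contributes $O(\tau\lambda\sqrt r)$. After $O(\lambda)$ levels we have $s_j\le\tau/\sqrt n$, and the remainder is at most $4s_j\sum_iu_i\le4\tau\sqrt r$.

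(b) Stop at the first $J$ with $s_J\le\Delta\lambda^{-5}$, so that $J\lesssim\log\lambda$. Form $u^{(j)}$ as before, but use Lemma 5(b) on the coordinates of each piece, with $\alpha=\lambda^{-16}$. There are $\exp(O((\tau/s_j)^2\log^2\lambda))$ approximations at level $j$, and (3) fails on only $O(\lambda^{-10}r/\Delta^2)$ coordinates. Thus, for $j\le J$,
$$
|u^2-(u^{(j)})^2|\lesssim s_j\sqrt r,\qquad |u-u^{(J)}|^2\lesssim\lambda^{-4}r .
$$
The links contribute $O(\tau(\log\lambda)^2\sqrt r)$ in total.

For the remainder, fix a value $z$ of $u^{(J)}$ and write $u^2-z^2=2z(u-z)+(u-z)^2$. The corresponding vectors $u-z$ form a set with $w\lesssim\tau$, and $|z|\lesssim\sqrt r$. The first term has expected supremum $O(\tau\sqrt r)$ by the definition of $w$. So does the second, by part (a). By concentration, maximizing over $z$ adds $O(s_J\sqrt r\cdot(\tau/s_J)\log\lambda)$. ∎

We will apply these bounds to a vector that depends on the signs.

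**Lemma 7.** *Let $\psi:F\to\mathbb R^m$ and $S:F\to[0,\infty)$ satisfy $\mathrm E\sup_{S(f)\le r}|\langle\epsilon,\psi(f)\rangle|\le a\sqrt r$ for all $r>0$. Then every choice $f=f(\epsilon)$ satisfies $\mathrm E|\langle\epsilon,\psi(f)\rangle|\lesssim a\sqrt{\mathrm ES(f)}$.*

*Proof.* Take $r>\mathrm ES(f)$, and let $Z_j$ be the supremum over $S\le4^jr$. By the inequalities of Hölder, Markov and Kahane, the expectation is at most
$$
\mathrm EZ_0+\sum_{j\ge1}\|Z_j\|_4\Pr(S(f)>4^{j-1}r)^{3/4}\lesssim a\sqrt r\sum_{j\ge0}2^{-j/2}.\qquad∎
$$

*Proof of Proposition 3.* Let $T=\{i:\epsilon_i=1\}$ and $f=(h_T(x_i))_i$. Let $\mu_i^\pm$ be the law of $f_i$ given $\epsilon_i=\pm1$. Then $\mu_i^-$ is the measure from which $\nu_i$ is built. Call its core $A_i$. Comparing $h_T$ with any fixed hypothesis gives
$$
\sum_i\mu_i^+(\phi_i)=2\,\mathrm E\sum_{i\in T}\phi_i(f_i)\le M+2\tau^2. \tag{4}
$$
For fixed functions $\psi_i$, we have
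$$
\sum_i\big(\mu_i^+(\psi_i)-\mu_i^-(\psi_i)\big)=2\,\mathrm E\sum_i\epsilon_i\psi_i(f_i). \tag{5}
$$
Suppose that the $g_i$ are $O(1)$-Lipschitz and $|g_i(0)|\lesssim\tau$. Lemmas 6(a) and 7, with $S(f)=\sum_ig_i(f_i)^2$, then give
$$
\Big|\Big(\sum_i\mu_i^-(g_i^2)\Big)^{1/2}-\Big(\sum_i\mu_i^+(g_i^2)\Big)^{1/2}\Big|\lesssim\tau\lambda^2. \tag{6}
$$

*Step 1: the tuning parameter.* Let $M_i'\le M$ and $\theta_i$ be the values used for $\nu_i$, and put $\theta=\min\{1,\tau\lambda^4/\sqrt M\}$. If $M\le50\tau^2$, then $\theta_i=\theta=1$ for all $i$.

Otherwise, $M_i'<M/2$ implies $\max_{[-\tau,\tau]}\phi_i>M/2$, and hence $\min_{[-\tau,\tau]}\phi_i\ge0.18M$. These minima sum to at most $M$. So there are at most five such indices, and for each of them $\phi_i$ varies by $O(\tau\sqrt M)$ on $[-\tau,\tau]$. Replace their $\theta_i$ by $\theta$, at a total cost of $O(\tau\sqrt M)$.

We may now assume that $\theta\le\theta_i\le\sqrt2\theta$ for all $i$. By (2), normalizing $\nu_i$ multiplies it by at most
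$$
1+\theta_i\lambda^{-4}\le1+\sqrt2\min\{1,\tau/\sqrt M\}. \tag{7}
$$

*Step 2: very large losses.* Call $i$ large if $\sqrt{\phi_i(0)}>4\tau$. On $[-\tau,\tau]$, such a loss is comparable to $\phi_i(0)$ and is $3\sqrt{\phi_i(0)}$-Lipschitz. Put $W^\pm=\sum_{i\text{ large}}\mu_i^\pm(\phi_i)$. By (5), contraction and $w(F)\le\tau$,
$$
W^-\le W^++C\tau\sqrt{W^+}. \tag{8}
$$
In Steps 3 to 5, sums over $i$ exclude the large indices.

*Step 3: decomposing the other losses.* Put $g_i=\sqrt{\phi_i}$ and
$$
\vartheta_i(t)=\frac\pi2\min\Big\{1,\frac{4\operatorname{dist}(t,A_i)}{g_i(t)}\Big\}.
$$
Let $\chi(s)=\cos(\frac\pi2\log_2s)$ on $[1/2,2]$, and $\chi=0$ elsewhere. Define
$$
q_i=g_i\sin\vartheta_i,\qquad g_{ik}=g_i\cos\vartheta_i\cdot\chi(g_i/\Delta_k),
$$
with value zero where $g_i=0$. As functions of the pair $(g_i,\operatorname{dist}(\cdot,A_i))$, these are continuous and piecewise smooth, with gradients bounded by an absolute constant. They are therefore $O(1)$-Lipschitz in $t$. Also $q_i=0$ on $A_i$, and $0\le g_{ik}\le2\Delta_k$.

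We have $\sum_{k\in\mathbb Z}\chi(s/\Delta_k)^2=1$ for $s>0$, and $g_i\le5\tau<\Delta_0$ on $[-\tau,\tau]$. On that interval it follows that
$$
0\le\phi_i-q_i^2-\sum_{k=0}^Kg_{ik}^2\le\tau^2/n. \tag{9}
$$
Put $Q^\pm=\sum_i\mu_i^\pm(q_i^2)$ and $P^\pm=\sum_{i,k}\mu_i^\pm(g_{ik}^2)$. None of the functions just defined depends on $\epsilon$.

*Step 4: the part away from the core.* We claim that
$$
(1-\theta)Q^-\le Q^++C\tau\sqrt M. \tag{10}
$$
This is trivial if $\theta=1$. Otherwise it follows from (6), the inequality $(1-\theta)(a+c)^2\le a^2+c^2/\theta$, and the identity $\tau^2\lambda^4/\theta=\tau\sqrt M$.

*Step 5: the part near the core.* Let $B_{ik}=\{g_{ik}>0\}$, and define
$$
e_{ik}(t)=\Big(\Delta_k-\frac{\operatorname{dist}(t,B_{ik})}\lambda\Big)_+,\qquad
S_k(u)=\sum_i\big(g_{ik}(u_i)^2+\lambda^{-6}e_{ik}(u_i)^2\big),
$$
where $e_{ik}=0$ if $B_{ik}$ is empty.

We check that Lemma 6(b), with $\Delta=2\Delta_k$, applies to
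$$\{(g_{ik}(u_i))_i:u\in F,\ S_k(u)\le r\}.$$
By Lemma 5(a), $F$ has a net of radius $\lambda\Delta_k/4$ and log-cardinality $O(\tau^2/\Delta_k^2)$. If this radius exceeds $\tau$, use the single point $0$. Suppose that $u$ is assigned to the net point $c$. Then $(g_{ik}(u_i))_i$ is supported on
$$\{i:\operatorname{dist}(c_i,B_{ik})\le\lambda\Delta_k/4\}.$$
On this set $e_{ik}(u_i)\ge\Delta_k/2$. Hence it has at most $4\lambda^6r/\Delta_k^2$ elements when $S_k(u)\le r$, as required.

Lemma 7, equation (5) and the Cauchy–Schwarz inequality now give
$$
P^--P^+\lesssim\tau(\log\lambda)^2\sum_k\sqrt{\mathrm ES_k(f)}\lesssim\Lambda\Big(\sum_k\mathrm ES_k(f)\Big)^{1/2}. \tag{11}
$$

It remains to control the terms $e_{ik}$, and this is where the core is used. If $t\in B_{ik}$, then $\Delta_k/2<g_i(t)<2\Delta_k$, and some point of $A_i$ lies within $g_i(t)/4$ of $t$. Let $I$ be the cell of scale $k$ containing that point. On $I$ we have $\Delta_k/4\le g_i\le3\Delta_k$, and $I^+$ contains $[t-\lambda\Delta_k,t+\lambda\Delta_k]$. Summing (2) over these cells gives
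$$
\mu_i^-(e_{ik}^2)\lesssim\lambda^6\Delta_k^2\,\mu_i^-\big(A_i\cap\{\Delta_k/4\le g_i\le3\Delta_k\}\big).
$$
Sum over $i$ and $k$. Since $q_i$ vanishes on $A_i$, equation (9) yields
$$\lambda^{-6}\sum_{i,k}\mu_i^-(e_{ik}^2)\lesssim\sum_i\mu_i^-(\phi_i1_{A_i})\le P^-+\tau^2 .$$
By (6), for each $k$ we also have $\sum_i\mu_i^+(e_{ik}^2)\lesssim\sum_i\mu_i^-(e_{ik}^2)+\tau^2\lambda^4$. Therefore $\sum_k\mathrm ES_k(f)\lesssim P^-+P^++\tau^2$. Solving (11) gives
$$
P^-\le P^++C\big(\Lambda\sqrt{P^+}+\Lambda^2\big). \tag{12}
$$

Before normalization, the total loss of the predictions is at most $W^-+P^-+(1-\theta)Q^-+\tau^2$, by (9). Also $W^++P^++Q^+\le M+2\tau^2$, by (4) and (9). Combining (7), (8), (10) and (12) proves the proposition. ∎

*Proof of Theorem 1.* For (a), train on $n-1$ examples and draw $\omega$ uniformly from $(0,1)$. Let $\widehat h(x)$ be the $\omega$-quantile of the prediction $\nu$ at $x$. By exchangeability, $\mathrm E\,\ell(\widehat h)\le\mathrm E(\sqrt M+C\Lambda)^2/n$. Since $\mathrm EM\le n\ell_*$, the claim follows.

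For (b), we may assume $e^{-n}\le\delta\le1/2$, because all our predictions have loss at most $b$. Fix $\eta\in(0,1/2]$, which is used only in the analysis. If $X_t\in[0,b]$ is adapted and has conditional means $\bar X_t$, then each of
$$
\sum X_t\le(1+\eta)\sum\bar X_t+\frac{b\log(1/\delta)}\eta,\qquad
\sum\bar X_t\le(1+\eta)\sum X_t+\frac{2b\log(1/\delta)}\eta \tag{13}
$$
holds for all partial sums simultaneously, with probability at least $1-\delta$. This is Ville's inequality, applied using $e^{\eta x}\le1+(\eta+\eta^2)x$ and $e^{-\eta x}\le1-\eta x/(1+\eta)$ on $[0,1]$.

We follow the forward and reverse martingale argument of Aden-Ali, Cherapanamjeri, Shetty and Zhivotovskiy (2023). Put $n_1=\lfloor n/2\rfloor$. For $n_1/2<t\le n_1$, let $\nu^{(t)}$ be the predictor trained on the first $t-1$ examples. Let $X_t$ be its loss on example $t$, averaged over its prediction.

Going forward in time, the conditional mean of $X_t$ is the risk of $\nu^{(t)}$. Going backward, condition on the multiset of the first $t$ examples and on the later examples. The conditional mean is then a leave-one-out average. By Proposition 3, it is at most $((1+\eta)M_t+C\Lambda^2/\eta)/t$, where $M_t$ is the optimal total loss on those $t$ examples.

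Use (13) in both directions. Use it once more to bound all $M_t$ through a fixed hypothesis of risk at most $\ell_*+\varepsilon$. With probability at least $1-3\delta$, the average risk $\bar\ell$ of the $\nu^{(t)}$ satisfies
$$
\bar\ell\le(1+C\eta)\ell_*+C\varepsilon/\eta .
$$

To return a single function, draw $n(n+1)$ independent uniform pairs $(t,\omega)$ and form the corresponding quantile predictors. By Markov's inequality, each has risk at most $\bar\ell+b/n$ with probability at least $1/(n+1)$. Except with probability $e^{-n}$, some candidate $h_0$ has such a risk. Return the candidate $\widehat h$ with the least empirical risk $\widehat\ell$ on the remaining $n-n_1$ examples.

For a candidate $h$, put $\xi=\phi(h(x),y)-\phi(h_0(x),y)$. Then
$$\xi^2\le v\big(\phi(h(x),y)+\phi(h_0(x),y)\big),\qquad v=\min\{b,8\tau^2\}.$$
The inequality $e^{z-z^2}\le1+z+z^2$, valid for all real $z$, gives $\mathrm E\exp(s(\mathrm E\xi-\xi)-s^2(\xi^2+\mathrm E\xi^2))\le1$. Take $s=\eta/v$ and a union bound over the candidates. Since $v\log(n/\delta)\lesssim n\varepsilon$, with probability at least $1-\delta$,
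$$
(1-\eta)\ell(\widehat h)\le(1+\eta)\ell(h_0)+2\eta\widehat\ell(h_0)+C\varepsilon/\eta .
$$
Bounding $\widehat\ell(h_0)$ by (13) gives $\ell(\widehat h)\le(1+C\eta)\ell_*+C\varepsilon/\eta$. Choose $\eta=\min\{1/2,\sqrt{\varepsilon/\ell_*}\}$ and rescale $\delta$. ∎

We now turn to the second question, with fresh notation apart from $\lambda=\log n$. We divide the prediction axis into $K$ zones, each with losses at its own scale, so that under pure label noise all predictions are equally costly. Each hypothesis assigns a zone to each point, and within that zone it fits the labels by sparse corrections. The points assigned to a zone depend on the corrections made in the earlier zones. As a result, a sample chosen before the Rademacher signs can be tailored to only one zone. The learner, on the other hand, pays for all $K$.

*Proof of Theorem 2.* Put $\Gamma=(\lambda/\eta)^{12}$, and let $K$ be the largest integer with $\Gamma^K\le\sqrt n$. For large $n$ we have $1\le K\le\lambda$ and $K\gtrsim\lambda/\log(\lambda/\eta)$. Let $D_k=\Gamma^k$, and for $1\le k\le K$ put
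$$
\beta_k=\frac{D_k}n,\quad \Delta_k=\frac1{\eta\sqrt{D_k}},\quad p_k=\frac{2(K-k)+1}{K^2},\quad \rho_k=\frac{p_k}{\sum_{j\ge k}p_j},\quad d_k=p_kD_k .
$$
Then
$$
\sum_kp_k=1,\qquad K^{-2}\le p_k\le2/K,\qquad p_k\rho_k\le4/K^2,\qquad d_k\ge\lambda^{10}.
$$
Also $\beta_k\Delta_k^2=L$ for every $k$, where $L=1/(\eta^2n)$.

*Step 1: the loss.* The labels are $0$ and the pairs $(k,s)$ with $s=\pm1$. Let $\mathsf N$ be the distribution that gives mass $\beta_k/2$ to each $(k,s)$ and the remaining mass to $0$.

Fix a smooth nondecreasing function $G$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $G_0=0$, $G_K=1$, and $G_k(t)=G(t/\Delta_k)$ for $0<k<K$. The functions $\chi_k=G_k-G_{k-1}$ are nonnegative and sum to one, and $\chi_k=1$ on $[3\Delta_k,5\Delta_k]$. Define $\phi(t,0)=0$ and
$$
\phi(t,(k,s))=\Delta_k^2\,\chi_k(t)\Big(1-s\sin\frac{\pi t}{2\Delta_k}\Big).
$$
The second derivative is bounded by an absolute constant, and $0\le\phi\le2\Delta_1^2\le\lambda^{-10}$. Moreover,
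$$
\mathrm E_{y\sim\mathsf N}\,\phi(t,y)=L\qquad\text{for every }t\in\mathbb R. \tag{14}
$$

*Step 2: the class and the distributions.* The domain $\mathcal X$ has $N=n^4$ points. Take a tree of depth $K$ in which each node of depth $k-1$ has $\lceil n^{4d_k}\rceil$ children. The $d_k$ grow geometrically, so there are $\exp(O(\lambda d_k))$ nodes of depth $k$. Draw the following objects independently.

- Each node $v$ of depth $k-1$ receives a set $T_v\subset\mathcal X$ that contains each point independently with probability $\rho_k$.
- Each node $v$ of depth $k$ receives a vector $\sigma_v\in\{-1,0,1\}^{\mathcal X}$ with independent entries. Each nonzero value has probability $\beta_k/2$.

For a path $\mathbf v=(v_0,\dots,v_K)$ from the root, the *level* of $x$ is the first $k$ with $x\in T_{v_{k-1}}$. It exists because $\rho_K=1$, and it equals $k$ with probability $p_k$. The set $\mathcal X_k$ of points of level $k$ is determined by $v_{k-1}$. The class consists of the functions
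$$
h_{\mathbf v}(x)=\Delta_k\big(4+\eta\,\sigma_{v_k}(x)\big)\qquad(x\in\mathcal X_k).
$$

Under the distribution $P_{\mathbf v}$, the point $x$ is uniform. If $x\in\mathcal X_k$ and $\sigma_{v_k}(x)=s\ne0$, the label is $(k,s)$. If $x\in\mathcal X_k$ and $\sigma_{v_k}(x)=0$, the label is drawn from $\mathsf N$ conditioned to avoid $(k,\pm1)$.

With probability $1-o(1)$, the construction has the following two properties.

(i) For every path and every $k$, we have $|\mathcal X_k|\le1.1p_kN$ and $|\mathcal X_k\cap\operatorname{supp}\sigma_{v_k}|\le(1+\eta/8)p_k\beta_kN$.

(ii) Take any node of depth $k-1$, any set of at most $2p_kn$ points, and any pattern on this set with at most $2d_k$ nonzero entries. The fraction of the node's children whose vector shows this pattern is at least $1-n^{-2}$ times the probability of the pattern.

Both follow from Chernoff's bound. In (i), the means are at least $n^3$ and there are $\exp(O(\lambda\sqrt n))$ paths. In (ii), the pattern has probability at least $(\beta_k/2)^{2d_k}e^{-4d_k}\ge n^{-2d_k}$. Its expected count is therefore at least $n^{2d_k}$, while there are only $\exp(O(n\lambda))$ cases.

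*Step 3: no learner does well.* Assume (i) and (ii). The function $h_{\mathbf v}$ incurs a loss only on the sets $\mathcal X_k\cap\operatorname{supp}\sigma_{v_k}$. There its loss is $\Delta_k^2(1-\sin(\pi\eta/2))\le(1-\eta)\Delta_k^2$. Hence, under every $P_{\mathbf v}$,
$$
\ell_*\le(1+\eta/8)(1-\eta)L\le(1-7\eta/8)L. \tag{15}
$$

Choose $\mathbf v$ uniformly and draw $n+1$ examples from $P_{\mathbf v}$. In experiment $k$, replace the labels of all points of level greater than $k$ by independent draws from $\mathsf N$. Experiment $K$ is the original one, and experiment $0$ has pure noise as labels.

To compare experiments $k$ and $k-1$, condition on the points and on $v_0,\dots,v_{k-1}$. Except with probability $O(n^{-2})$, the points are distinct and at most $1.5p_kn$ of them have level $k$. Only the labels of these points are generated differently. In experiment $k$ they come from the pattern of a uniform child of $v_{k-1}$. In experiment $k-1$ they come, in law, from a pattern with independent entries. The latter pattern has at most $2d_k$ nonzero entries except with probability $n^{-2}$. By (ii), the two experiments differ by $O(n^{-2})$ in total variation.

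Train any learner on the first $n$ examples and test it on the last. By (14), its expected risk, averaged over $\mathbf v$, is at least $L-O(K/n^2)\ge(1-\eta/8)L$. Together with (15), this gives a path with excess risk at least $\eta L/2=1/(2\eta n)$.

*Step 4: the Rademacher complexity.* It remains to show that $R_n\lesssim(Kn)^{-1/2}$ with probability $1-o(1)$. Fix $x_1,\dots,x_n$. Let $na_x^2$ be the multiplicity of $x$, and put $\xi_x=n^{-1/2}\sum_{i:x_i=x}\epsilon_i$. These variables are independent and sub-Gaussian with variances $a_x^2$, and $\sum_xa_x^2=1$. We need
$$
\mathrm E_\epsilon\max_{\mathbf v}|\langle\xi,h_{\mathbf v}\rangle|\lesssim K^{-1/2}. \tag{16}
$$

The bands $I_k=\{x:\Gamma^{-1/2}<D_ka_x^2\le\Gamma^{1/2}\}$ are disjoint. Their weights $\omega_k^2=\sum_{x\in I_k}a_x^2$ therefore sum to at most one. Also $|I_k|\le\Gamma^{1/2}D_k$.

Call a node $v$ of depth $k-1$ *heavy* if
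$$\sum_{x\in T_v\cap I_k}a_x^2>2\rho_k\omega_k^2+\lambda^{-4}.$$
The exponential moment bound with parameter $D_k\Gamma^{-1/2}$ shows that this has probability at most $\exp(-D_k\Gamma^{-1/2}\lambda^{-4})\le\exp(-\lambda^2D_{k-1})$.

Call a node $v$ of depth $k$ *dense* if $\operatorname{supp}\sigma_v$ contains more than $C_0d_k$ points of $I_k$, or more than $C_0\lambda D_k$ distinct sample points. The two counts have means at most $\lambda^2n^{-1/4}d_k$ and $D_k$. So this has probability at most $n^{-C_0d_k/5}+e^{-C_0\lambda D_k}$.

For a large absolute constant $C_0$, the probabilities of all these events sum to at most $1/2$. The events are independent, so more than $n^2$ of them occur with probability at most $2^{-n^2}$. By a union bound over the $N^n$ samples, with probability $1-o(1)$ every sample has at most $n^2$ heavy or dense nodes. Assume this from now on, and write
$$
\langle\xi,h_{\mathbf v}\rangle=\sum_k4\Delta_k\langle\xi,1_{\mathcal X_k}\rangle+\sum_kY_k,\qquad
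Y_k=D_k^{-1/2}\sum_{x\in\mathcal X_k}\sigma_{v_k}(x)\xi_x .
$$
We bound the expected maximum of each part.

There are $\exp(O(\lambda D_{k-1}))$ possible sets $\mathcal X_k$. The first sum therefore contributes
$$O\Big(\sum_k\Delta_k\sqrt{\lambda D_{k-1}}\Big)=O(\lambda^{-4}).$$

For the second sum, let $j$ be the depth of the last heavy or dense node on the path, with $j=0$ if there is none. The sum $\sum_{k\le j}Y_k$ is a linear form in $\xi$ determined by $v_j$, with coefficients at most $\Gamma^{-1/2}$ in absolute value. There are at most $n^2+1$ such forms, so they contribute $O(\sqrt{\lambda/\Gamma})$.

For $k>j$, the node $v_k$ is not dense. Split $Y_k$ according to whether $a_x$ lies above, below or within the $k$th band.

- At most $D_k\Gamma^{-1/2}$ points lie above the band. By Cauchy–Schwarz, they contribute at most $\Gamma^{-1/4}|\xi|$.
- Below the band, $\mathrm E\max_x|\xi_x|\lesssim\sqrt\lambda\,\Gamma^{-1/4}D_k^{-1/2}$, and at most $C_0\lambda D_k$ terms are nonzero. They contribute $O(\lambda^{3/2}\Gamma^{-1/4})$.
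- Within the band, the contribution is at most $\sqrt{C_0p_k}\,\big(\sum_{x\in T_{v_{k-1}}\cap I_k}\xi_x^2\big)^{1/2}$.

Since $\Gamma^{1/4}\ge\lambda^3$ and $\mathrm E|\xi|^2=1$, the first two items sum over $k$ to $O(\lambda^{-1/2})$. For the single index $k=j+1$, the third item is $O(K^{-1/2}|\xi|)$.

For $k>j+1$, the node $v_{k-1}$ is not heavy. With $s=D_k\Gamma^{-1/2}/4$, sub-Gaussianity gives $\mathrm Ee^{s\xi_x^2}\le e^{2sa_x^2}$ for $x\in I_k$. Maximizing over the nodes $v$ of depth $k-1$ that are not heavy, we obtain
$$
\mathrm E\max_v\sum_{x\in T_v\cap I_k}\xi_x^2\lesssim\rho_k\omega_k^2+\lambda^{-4}+\frac{\lambda D_{k-1}}s\lesssim\rho_k\omega_k^2+\lambda^{-4}.
$$
These indices together contribute at most a constant times
$$
\sum_k\big(\sqrt{p_k\rho_k}\,\omega_k+\sqrt{p_k}\,\lambda^{-2}\big)\le\frac2K\sum_k\omega_k+\sqrt K\lambda^{-2}\lesssim K^{-1/2}.
$$
This proves (16). Hence some realization of the construction satisfies (i), (ii) and $R_n^2\lesssim1/(Kn)$, which completes the proof. ∎
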